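\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\sl Proof:}\enspace}{\quad$\Box$\medbreak}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\tr{{\rm Tr}}
\def\spec{{\rm spec}}
\def\dist{{\rm dist}}
\def\sH{\mathcal{H}}
\def\sD{\mathcal{D}}
\def\sE{\mathcal{E}}
\def\br{\mathbf{r}}

\begin{document}

\title{Bounded-degree polynomials locate the spectrum of random Hermitian sums with polynomially small complete weak variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Rademacher and Gaussian sums of $d\times d$ Hermitian matrices with bounded mean and bounded matrix variance. Suppose that a completely bounded version of the weak variance is at most a fixed negative power of $d$. For positive-semidefinite or entrywise non-negative coefficients, this parameter is the usual weak variance. We prove that, for large $d$, the whole spectrum is then located to any fixed accuracy by a deterministic eigenvalue problem on vector-valued polynomials whose degree does not depend on $d$. No freeness is assumed. Under the same hypothesis we remove the logarithm from Rudelson's bound.
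\end{abstract}

\section{Introduction}

The subject of this paper is the spectrum of
\[
X\equiv A_0+Z,\qquad Z\equiv\sum_{i=1}^n\eps_iA_i ,
\]
where $A_0,\dots,A_n$ are deterministic $d\times d$ Hermitian matrices and $\{\eps_i\}_{i=1}^n$ is either a Rademacher sequence or a standard Gaussian sequence. Two familiar parameters of $Z$ are the matrix variance $\sigma^2$ and the weak variance $\sigma_*^2$:
\[
\sigma\equiv\Big\|\sum_iA_i^2\Big\|^{1/2},\qquad
\sigma_*\equiv\sup\Big\{\Big\|\sum_ix_iA_i\Big\|:\ x\in\C^n,\ |x|\le1\Big\}.
\]
Replacing the scalars $x_i$ by matrices of an arbitrary common size gives the {\em complete weak variance} $\nu^2$:
\[
\nu\equiv\sup\Big\{\Big\|\sum_iA_i\otimes B_i\Big\|:\ \sum_i\|B_i\|^2\le1\Big\}.
\]
One always has $\sigma_*\le\nu\le\sigma$. Moreover, $\nu=\sigma_*$ if all the $A_i$ with $i\ge1$ are positive-semidefinite, or if all of them have non-negative entries (Proposition~\ref{prop:nu}).

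For $\lambda\in\R$ and an integer $\ell\ge0$, define
\[
\Delta_\ell(\lambda)\equiv\min_\psi\ \big(\E|(X-\lambda)\psi(\eps)|^2\big)^{1/2},
\]
where $\psi$ runs over the $\C^d$-valued polynomials in $\eps_1,\dots,\eps_n$ of degree at most $\ell$ with $\E|\psi|^2=1$. This number is deterministic. Its square is the least eigenvalue of an explicit matrix of order at most $d\binom{n+\ell}{\ell}$. Our main result says that it computes the distance from $\lambda$ to the spectrum of $X$.

\begin{theorem}[proven in Section~\ref{sec:main}]\label{thm:main}
Fix $\alpha\in(0,1]$ and an integer $\ell\ge2$, and set $K\equiv2+2/\sqrt\alpha$. Suppose that $d\ge d_0(\alpha,\ell)$ and
\begin{equation}\label{eq:hyp}
\|A_0\|\le1,\qquad\sigma\le1,\qquad\nu\le d^{-\alpha}.
\end{equation}
Then, with probability at least $1-d^{-\alpha}$, we have $\spec(X)\subset[-K,K]$ and
\[
\forall\lambda\in[-K,K],\qquad
\big|\dist(\lambda,\spec(X))-\Delta_\ell(\lambda)\big|\le C_\alpha\Big(\frac{\ln\ell}{\ell}\Big)^{1/4},
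\]
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

Thus every eigenvalue of $X$, including every outlier, has an approximate eigenvector that is a polynomial of bounded degree in the $\eps_i$. Conversely, every such approximate eigenvector signals a nearby eigenvalue.

The starting point for this work is Rudelson's bound $\E\|Z\|\le C\sigma\sqrt{\ln(2d)}$ \cite{Rudelson}. Oliveira \cite{Oliveira} derived it from the Golden--Thompson inequality. He asked which further assumptions remove the logarithm, and whether a general argument could give the value $2\sqrt m$ for an $m\times m$ Wigner matrix. Answers were later found for independent entries \cite{BvH} and, following \cite{Tropp}, for {\em intrinsically free} sums \cite{BBvH,BCSvH}, whose spectrum is close to that of a free semicircular model. The strongest such bounds that we know are due to Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. They include
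\begin{equation}\label{eq:BKNPW}
\E\|Z\|\le2\sigma+6\kappa\sqrt{\ln d},\qquad\kappa^2\equiv\lambda_{\max}\big([A_jA_i]_{i,j=1}^n\big),
\end{equation}
for Gaussian sums.

These results need the $A_i$ to be far from commuting, and (\ref{eq:hyp}) does not. Take independent $m\times m$ Wigner matrices $W_1,\dots,W_k$ with zero diagonal, and let $W_j$ act on the $j$-th factor of $(\C^m)^{\otimes k}$:
\begin{equation}\label{eq:tensor}
Z=\sum_{j=1}^kI\otimes\dots\otimes W_j\otimes\dots\otimes I .
\end{equation}
Here $d=m^k$, $\sigma^2=k(m-1)$ and $\nu^2\le2k$, so Theorem~\ref{thm:main} applies to $Z/\sigma$ for fixed $k$ and large $m$. On the other hand, $\|Z\|=(2+o(1))\sqrt k\,\sigma$, whereas a free model has norm at most $2\sigma$. For particular tensor models the limiting spectrum is known by methods that exploit their structure \cite{BC,CGvH}. To our knowledge, Theorem~\ref{thm:main} is the first description of the spectrum, beyond the free regime, that assumes only a bound on a variance parameter. Its hypothesis neither implies nor follows from those of \cite{BBvH,BKNPW}.

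The theorem also gives new information in the free regime. Under (\ref{eq:hyp}), the dimension disappears from (\ref{eq:BKNPW}).

\begin{corollary}[proven in Section~\ref{sec:norm}]\label{cor:kappa}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-d^{-\alpha}$,
\[
\|Z\|\le2\sqrt{\sigma^2+\ell\kappa^2}+C_\alpha(\ln\ell/\ell)^{1/4}.
\]
In particular, for fixed $\alpha$ and $d\to\infty$, we have $\|Z\|\le2\sigma+o(1)$ in probability whenever $\kappa\to0$, however slowly.
\end{corollary}

One ingredient of the proof is a norm bound that holds for all coefficients.

\begin{theorem}[proven in Section~\ref{sec:norm}]\label{thm:norm}
For every $R>1$ and every integer $p\ge1$,
\[
\big(\E\|Z\|^{2p}\big)^{1/2p}\le2\,d^{1/2p}\left(\sigma\sqrt{\frac{\ln d}{\ln R}}+\nu\sqrt{pR}\right).
\]
\end{theorem}

Suppose that $\nu^2\le d^{-\beta+o(1)}\sigma^2$ for a fixed $\beta>0$. Taking $p=\lceil\ln^2d\rceil$ and a suitable $R=d^{\beta-o(1)}$ gives
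\[
\E\|Z\|\le(2+o(1))\,\sigma/\sqrt\beta .
\]
For Oliveira's Wigner example, $\beta=1$ and this is $(2+o(1))\sqrt m$. For $\beta=1/k$ it is attained by (\ref{eq:tensor}), constant included.

Tensor sums were used in \cite[Section 8]{BBvH} to refute the conjectured bound $\E\|Z\|\le C(\sigma+\sigma_*\sqrt{\ln d})$. They also show that the power of $d$ in (\ref{eq:hyp}) is needed. If $A_0=0$ and $\sigma=1$, then $\Delta_\ell(\lambda)\ge|\lambda|-2\sqrt\ell$ by (\ref{eq:D}) below. Hence the top eigenvalue of (\ref{eq:tensor}) is only seen when $\ell$ is at least of order $k$, that is, of order $1/\alpha$.

We do not treat the other case raised in \cite{Oliveira}, that of log-concave samples. We also leave a problem open: does Theorem~\ref{thm:main} hold with $\sigma_*$ in place of $\nu$ for arbitrary coefficients? Theorem~\ref{thm:norm} does not. To see this, let $\gamma_1,\dots,\gamma_{2m}$ be anticommuting Hermitian unitaries in dimension $2^m$, and take the coefficients $\sqrt{-1}\,\gamma_j\gamma_k$ with $j<k$. The norm of a real linear combination is half the trace norm of the antisymmetric matrix of its weights. So $\sigma$, $\sigma_*$ and $\E\|Z\|$ are of order $m$, $m^{1/2}$ and $m^{3/2}$, and the choice $p=m$, $R=\sqrt m$ would give a contradiction.

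\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm on $\C^d$ and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The symbol $\|\cdot\|$ denotes the operator norm, and also the Hilbert space norm of a tensor or a polynomial. The positive-semidefinite order is written $\preceq$.

\subsection{The complete weak variance}

\begin{proposition}\label{prop:nu}
We have $\sigma_*\le\nu\le\sigma$. Moreover, $\nu$ is at most the parameter $\sigma_*$ of the sequence $\{|A_i|\}_{i=1}^n$. Here $|A_i|$ may denote either $(A_i^2)^{1/2}$ for all $i$, or the entrywise absolute value for all $i$.
\end{proposition}
\begin{proof}
The bound $\sigma_*\le\nu$ is clear, and $\nu\le\sigma$ follows by writing $\sum_iA_i\otimes B_i$ as a row times a column. For the last claim it suffices to show that
\[
\Big\|\sum_iA_i\otimes B_i\Big\|\le\Big\|\sum_i\|B_i\|\,|A_i|\Big\|.
\]
For the first absolute value, sum over $i$ the inequality
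\[
2|\langle u,(A_i\otimes B_i)v\rangle|\le\|B_i\|\big(\langle u,(|A_i|\otimes I)u\rangle+\langle v,(|A_i|\otimes I)v\rangle\big).
\]
For the second, recall that the norm of a block matrix is at most the norm of the matrix formed by the norms of its blocks.
\end{proof}

We will use the definition of $\nu$ in the following form. If the $U_i$ are contractions on an auxiliary space and $M,B_i$ are rectangular matrices of compatible sizes, then
\begin{equation}\label{eq:nu}
\Big\|\sum_i(A_i\otimes U_i)MB_i\Big\|_2\le\nu\,\Big(\sum_i\|B_i\|^2\Big)^{1/2}\|M\|_2 .
\end{equation}
Indeed, the map applied to $M$ is $\sum_iA_i\otimes U_i\otimes B_i^T$.

\subsection{Polynomials and tensors}

Let $\sH$ be the space of $\C^d$-valued polynomials in $\eps$, with $\|\psi\|^2=\E|\psi|^2$. A matrix-valued polynomial $F$ acts on $\sH$ by multiplication. We write $\|F\|_{(q)}$ for the norm of its compression to the polynomials of degree at most $q$. This way of studying random matrices is developed in \cite{BKNPW}.

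Level $m$ of $\sH$ consists of the polynomials of degree at most $m$ that are orthogonal to all those of lower degree. In the Gaussian case it is identified, through Hermite polynomials, with the symmetric tensors in $\C^d\otimes(\C^n)^{\otimes m}$. In the Rademacher case, write $\eps_S=\prod_{i\in S}\eps_i$. We identify $\sum_{|S|=m}\psi_S\eps_S$ with the symmetric tensor
\[
w(i_1,\dots,i_m)=\psi_{\{i_1,\dots,i_m\}}/\sqrt{m!}\,,
\]
which is set to zero when two indices coincide. In both cases $Z=\sD+\sD^*$, where $\sD$ maps level $m$ to level $m-1$ by
\begin{equation}\label{eq:D}
(\sD w)(i_2,\dots,i_m)=\sqrt m\sum_iA_i\,w(i,i_2,\dots,i_m).
\end{equation}

Let $y\in\sE\otimes(\C^n)^{\otimes m}$ for a finite-dimensional Hilbert space $\sE$, and let $x$ be a word of length $j\le m$ in the alphabet $\{1,\dots,n\}$. Fixing the first $j$ indices of $y$ to be $x$ gives a matrix $y_x$. Its columns lie in $\sE$ and are labelled by the remaining indices. For $j<m$ we have $y_xy_x^*=\sum_iy_{xi}y_{xi}^*$.

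\subsection{Two decompositions}

The following facts from linear algebra are proven in Section~\ref{sec:dec}. The first is a stopping-time decomposition in the spirit of Cuculescu \cite{Cuculescu}. Informally, it says that a space of dimension $D$ can depend strongly on only $\ln D/\ln R$ of the indices.

\begin{lemma}\label{lem:stop}
Let $\dim\sE\le D$, $R>1$, $k=\lfloor\ln D/\ln R\rfloor$ and $y\in\sE\otimes(\C^n)^{\otimes m}$. There are tensors $y^{\br}$, indexed by the integer sequences $0=r_0\le r_1\le\dots\le r_m\le k$, such that
\[
y=\sum_{\br}y^{\br},\qquad\|y\|^2=\sum_{\br}\|y^{\br}\|^2,
\]
and the following holds. If $r_j=r_{j-1}$, then for each word $x$ of length $j-1$ there is $\omega_x\succeq0$ with $\tr\,\omega_x\le1$ and
\[
\forall i,\qquad y^{\br}_{xi}(y^{\br}_{xi})^*\preceq R\,\|y_{xi}\|_2^2\;\omega_x .
\]
\end{lemma}

The second is a variant of the substate theorem of Jain, Radhakrishnan and Sen \cite{JRS}.

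\begin{lemma}\label{lem:substate}
Let $W$ be a matrix and $\rho=WW^*$. Suppose that $\omega\succeq0$ has the same trace as $\rho$ and that its range contains that of $\rho$. For each $R>1$ there is a contraction $B$ with
\[
\|W-\sqrt R\,\omega^{1/2}B\|_2^2\le\frac{\tr[\rho(\ln\rho-\ln\omega)]}{\ln R}.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Throughout this section (\ref{eq:hyp}) holds, $d$ is sufficiently large, and $C$ denotes constants that depend only on $\alpha$. The $\eps_i$ are Rademacher variables unless we say otherwise. Section~\ref{sec:norm} shows, independently of the present one, that
\begin{equation}\label{eq:lowdeg}
\forall q\ge1,\ \forall R>1,\qquad\|Z\|_{(q)}\le2\sigma\sqrt{\ln d/\ln R}+2\nu\sqrt{qR}.
\end{equation}
The choice $R=d^\alpha$ gives
\begin{equation}\label{eq:K}
\|X\|_{(q)}\le K\quad\mbox{ for }q\le\ln^3d .
\end{equation}

The moment method relates $\spec(X)$ to polynomials of degree about $\ln^2d$. The next lemma is what allows us to lower the degree.

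\begin{lemma}\label{lem:main}
Let $2\le L\le(\ln d)^{1/3}$ and $L\le q\le\ln^3d$. Let $f$ be a real polynomial of degree at most $L$ whose coefficients have absolute sum at most $2^L$. Then
\[
\|f(X)\|_{(q)}\le q^C\Big(e^{C\sqrt{L\ln L}}\,\|f(X)\|_{(L)}+d^{-\alpha/8}\Big).
\]
\end{lemma}

What matters here is that the exponent of $q$ does not depend on $L$ and that the other factor is subexponential in $L$. We first deduce the theorem.

\medskip
\begin{proof}[of Theorem~\ref{thm:main}]
Let $p$ be the least even integer with $p\ge\ln^2d$, and set $\gamma=\sqrt{\ln\ell/\ell}$. Theorem~\ref{thm:norm} with $R=d^\alpha$ and Markov's inequality give $\|X\|\le K$ outside an event of probability $o(d^{-\alpha})$. We may assume $\ell\ge6$, since otherwise it suffices to increase $C_\alpha$. Fix $\lambda\in[-K,K]$ and define
\[
g\equiv\dist(\lambda,\spec(X))^2,\qquad Y\equiv I-\frac{(X-\lambda)^2}{4K^2}.
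\]
By (\ref{eq:K}), the compression of $Y$ to degree $q\le p$ is positive-semidefinite. Hence
\[
\mu_q\equiv\|Y\|_{(q)}=1-\frac{\Delta_q(\lambda)^2}{4K^2}\in[0,1].
\]

{\em Lowering the degree.} Let $t$ be even. Jensen's inequality gives $\mu_q^t\le\|Y^t\|_{(q)}$. Each factor $Y$ changes the level by at most $2$, so a sequence of $t$ steps that starts and ends at levels $\le2t$ never goes above level $3t$. Thus $\|Y^t\|_{(2t)}\le\mu_{3t}^t$. For $2t\le(\ln d)^{1/3}$ and $2t\le q\le p$, Lemma~\ref{lem:main} with $L=2t$ now yields
\[
\mu_q\le q^{C/t}\Big(e^{C\sqrt{\ln t/t}}\,\mu_{3t}+d^{-\alpha/(8t)}\Big).
\]
In this range $d^{-\alpha/(8t)}\le1/t$. It follows that
\begin{equation}\label{eq:step}
\mu_q\le\mu_{3t}+C\sqrt{\ln t/t}\quad\mbox{ if $q=6t$, or if $q=p$ and $t\ge\ln^2p$.}
\end{equation}
Start from $t=2\lfloor\ell/6\rfloor$ and double $t$ until it exceeds $\ln^2p$, which is much smaller than $(\ln d)^{1/3}$. Then use the second case of (\ref{eq:step}). The errors sum to at most $C\gamma$, so
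\[
\mu_p\le\mu_\ell+C\gamma .
\]

{\em Lower bound for $g$.} Applying $Y^p$ to constant polynomials shows that $\E\,\tr\,Y^p\le d\mu_p^p$. Therefore $\|Y\|\le\mu_p+\gamma$ outside an event of probability $d(1+\gamma)^{-p}=o(d^{-\alpha})$. Since $\|Y\|\ge1-g/(4K^2)$, this means that $g\ge\Delta_\ell(\lambda)^2-C\gamma$.

{\em Upper bound for $g$.} Choose a unit vector $v$ with $g=|(X-\lambda)v|^2$. Changing the sign of $\eps_i$ increases $g$ by at most
\[
4|\langle(X-\lambda)v,A_iv\rangle|+4|A_iv|^2 .
\]
The squares of these numbers sum to at most $32\nu^2(g+\sigma^2)$. Also $\E g\le\Delta_0(\lambda)^2\le4K^2$. The Efron--Stein inequality thus gives ${\rm Var}(g)\le Cd^{-2\alpha}$.

Let $\psi$ attain $\Delta_\ell(\lambda)$. Bonami's inequality $(\E h^4)^{1/2}\le3^\ell\,\E h^2$ for real $h$ of degree at most $\ell$ \cite[Chapter 9]{ODonnell} implies that $(\E|\psi|^4)^{1/2}\le3^\ell$. Hence
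\[
\Delta_\ell(\lambda)^2\ge\E[g|\psi|^2]\ge\E g-3^\ell\sqrt{{\rm Var}(g)} .
\]
By Chebyshev's inequality, $g\le\Delta_\ell(\lambda)^2+\gamma$ outside an event of probability $o(d^{-\alpha})$.

Together the two bounds give $|\sqrt g-\Delta_\ell(\lambda)|\le C\sqrt\gamma$. Both $\sqrt g$ and $\Delta_\ell$ are $1$-Lipschitz in $\lambda$, so a union bound over a $\gamma$-net of $[-K,K]$ completes the Rademacher case.

{\em The Gaussian case.} Replace each $A_i$ by $M$ copies of $A_i/\sqrt M$, with independent signs. This does not increase $\sigma$ or $\nu$, and none of our constants depends on $n$. As $M\to\infty$, the resulting matrices converge in law to the Gaussian one. It remains to check that $\Delta_\ell$ converges as well.

On the cube $\{-1,1\}^M$, multiplication by the sum of the coordinates is $U+U^*$, where $U$ raises the level by one and $U^*U-UU^*=M-2j$ on level $j$. The space therefore splits into orthonormal chains $h_0,\dots,h_{M-2s}$, with $h_j$ on level $s+j$ and
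\[
Uh_j=\sqrt{(j+1)(M-2s-j)}\;h_{j+1}.
\]
After division by $\sqrt M$, these coefficients tend to the Hermite coefficients $\sqrt{j+1}$, uniformly for $s+j\le\ell$. Choosing one chain for each $i$, with starting level $s_i$, gives an invariant subspace for $X$, and these subspaces decompose $\sH$. On each of them, the restriction of $X-\lambda$ to degree $\le\ell$ tends to the Gaussian operator restricted to degree $\le\ell-\sum_is_i$. The smallest limiting singular value occurs when all $s_i=0$. Thus $\Delta_\ell$ converges to its Gaussian counterpart, uniformly in $\lambda$.
\end{proof}

We turn to Lemma~\ref{lem:main}. Write $F\equiv f(X)=\sum_UF_U\eps_U$, where the $F_U$ are Hermitian. As an operator on $\sH$, $F$ has the matrix $[F_{S'\triangle S}]_{S',S}$. Let $F^{a,b,r}$ be the part of this matrix with
\[
|S'\setminus S|=a,\qquad|S\setminus S'|=b,\qquad|S\cap S'|=r .
\]
It maps level $b+r$ to level $a+r$, and it vanishes unless $a+b\le L$. The matrices $F^{a,b,0}$ are called the {\em flattenings} of $F$. Set
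\[
k\equiv\lfloor2/\alpha\rfloor,\qquad\tau\equiv\max\Big\{d^{-\alpha/8},\ \max_{a,b}\|F^{a,b,0}\|\Big\}.
\]

\begin{lemma}\label{lem:blocks}
Under the assumptions of Lemma~\ref{lem:main}, $\|F^{a,b,r}\|\le3(q+1)^k\,\tau$ whenever $a+r\le q$ and $b+r\le q$.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:main}]
For fixed $(a,b)$, the blocks with different $r$ have orthogonal domains and orthogonal ranges. Lemma~\ref{lem:blocks} therefore gives
\[
\|F\|_{(q)}\le3(L+1)^2(q+1)^k\,\tau .
\]
If $\tau=d^{-\alpha/8}$ we are done. Otherwise choose $(a,b)$ with $\tau=\|F^{a,b,0}\|$. We bound this flattening with the subharmonicity argument of Borwein and Erd\'elyi \cite{BE}. Consider
\[
Q(z)\equiv\big[z^{|S\cap S'|}F_{S'\triangle S}\big]_{|S'|=a,\,|S|=b}=\sum_{r=0}^{\min(a,b)}z^rF^{a-r,b-r,r}.
\]
We have $\|Q(0)\|=\tau$ and $\|Q(1)\|\le\|F\|_{(L)}$. On the unit circle, Lemma~\ref{lem:blocks} with $q=L$ gives $\|Q(z)\|\le3(L+1)^{k+1}\tau$.

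There is a second bound, which is useful near $z=1$. Let $E_U$ be the coordinate projection onto the sets that contain $U$. Then
\[
Q(z)=\sum_U(z-1)^{|U|}E_U\,Q(1)\,E_U .
\]
On levels $\le L$ we have $\sum_U|z-1|^{|U|}E_U\preceq(1+|z-1|)^LI$. Cauchy--Schwarz then gives $\|Q(z)\|\le e^{L|z-1|}\|F\|_{(L)}$.

The function $\ln\|Q(z)\|$ is subharmonic. We average it over the unit circle, using the second bound on the arc $|\arg z|\le\theta$ and the first bound elsewhere:
\[
\tau\le\big(e^{L\theta}\|F\|_{(L)}\big)^{\theta/\pi}\big(3(L+1)^{k+1}\tau\big)^{1-\theta/\pi}.
\]
Hence $\tau\le e^{L\theta}\big(3(L+1)^{k+1}\big)^{\pi/\theta}\|F\|_{(L)}$. The choice $\theta=\sqrt{\ln L/L}$ gives $\tau\le e^{C\sqrt{L\ln L}}\|F\|_{(L)}$.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:blocks}]
Put $T\equiv F^{a,b,0}$, $\eta\equiv d^{-\alpha/4}$, $R\equiv d^\alpha$ and $N\equiv(q+1)^k$. Our assumptions on $L$ and $q$ ensure that $N$, $q^L$ and $e^{CL^2}$ are all $d^{o(1)}$.

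{\em Step 1: reduction to a subspace of small dimension.} Let $\Pi$ and $\Pi'$ project onto the spans of the right and left singular vectors of $T$ with singular value larger than $\eta$. By (\ref{eq:K}),
\[
\|T\|_2^2\le2^L\,\E\,\tr F^2\le2^L(2K)^{2L}d .
\]
So the range $\sE$ of $\Pi$ has dimension at most $\|T\|_2^2/\eta^2\le D\equiv d^2$.

Let $\psi$ and $\phi$ be unit vectors on levels $m\equiv b+r$ and $a+r$. For a set $G$ of size $r$, define $\psi^G$ on level $b$ by $\psi^G_S=\psi_{S\cup G}$ if $S\cap G=\emptyset$, and $\psi^G_S=0$ otherwise. Define $\phi^G$ in the same way. Then $\langle\phi,F^{a,b,r}\psi\rangle=\sum_G\langle\phi^G,T\psi^G\rangle$. Since $\sum_G\|\psi^G\|^2\le q^b$ and $\sum_G\|\phi^G\|^2\le q^a$,
\[
|\langle\phi,F^{a,b,r}\psi\rangle|\le\tau\Big(\sum_G\|\Pi'\phi^G\|^2\Big)^{1/2}\Big(\sum_G\|\Pi\psi^G\|^2\Big)^{1/2}+\eta\,q^{L/2}.
\]
The last term is at most $\tau$. As $T^*=F^{b,a,0}$, the two sums are of the same kind, and it suffices to bound the second by $2N$.

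Let $w\in\C^d\otimes(\C^n)^{\otimes m}$ be the tensor of $\psi$. Regard $T$ and $\Pi$ as operators on $\C^d\otimes(\C^n)^{\otimes b}$ that vanish on the orthogonal complement of level $b$. For a set $J\subset\{1,\dots,m\}$ of $b$ {\em positions}, let $T^J$ and $\Pi^J$ denote their action on $\C^d$ and the tensor factors in $J$. By symmetry, $\|\Pi^Jw\|^2=\binom mb^{-1}\sum_G\|\Pi\psi^G\|^2$ for each $J$. Our goal is therefore
\begin{equation}\label{eq:goal}
\sum_J\|y_J\|^2\le2N,\qquad\mbox{where }y_J\equiv\Pi^Jw .
\end{equation}

{\em Step 2: decomposition.} The tensor $y_J$ belongs to $\sE\otimes(\C^n)^{\otimes(m-b)}$, where the last factors are the positions outside $J$ in increasing order. Apply Lemma~\ref{lem:stop} to it. Call $j$ a {\em jump} of $\br$ if $r_j>r_{j-1}$. Extend each sequence $\br$ to all $m$ positions by giving it no jumps in $J$, and set $y_J^{\br}=0$ for sequences that do jump in $J$. Now all the $y_J$ are decomposed over one set of $\binom{m+k}{k}\le N$ sequences. We claim that
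\begin{equation}\label{eq:orth}
\forall\br,\ \forall J\ne J',\qquad|\langle y^{\br}_{J'},y^{\br}_J\rangle|\le\xi\,\|y_J\|\|y_{J'}\|,\quad\mbox{with }\xi=d^{-\alpha/4+o(1)}.
\end{equation}
Assuming this, Cauchy--Schwarz gives
\[
\Big\|\sum_Jy_J\Big\|^2\le N\sum_{\br}\Big\|\sum_Jy^{\br}_J\Big\|^2\le N\big(1+Nq^L\xi\big)\sum_J\|y_J\|^2\le2N\sum_J\|y_J\|^2 .
\]
On the other hand, $\sum_J\|y_J\|^2=\langle w,\sum_Jy_J\rangle\le\|\sum_Jy_J\|$. The two inequalities imply (\ref{eq:goal}).

In proving (\ref{eq:orth}) we may assume that $\br$ has no jumps in $J\cup J'$. The tensor $y^{\br}_{J'}$ lies in the range of $\Pi^{J'}$, and $\Pi\preceq T^*T/\eta^2$. Since $\sqrt R\,\nu/\eta\le d^{-\alpha/4}$, it is enough to show that
\begin{equation}\label{eq:kill}
\|T^{J'}y^{\br}_J\|\le e^{CL^2}\sqrt R\,\nu\,\|y_J\| .
\end{equation}

{\em Step 3: expansion of $T$.} Let $\theta_i$ be the unitary operator on scalar polynomials that changes the sign of $\eps_i$, and let $\partial_i=\eps_i(1-\theta_i)/2$ be the discrete derivative. For $v\in\C^d\otimes(\C^n)^{\otimes b}$, the vector $Tv$ is the level $a$ component of
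\[
\frac1{\sqrt{b!}}\sum_{i_1,\dots,i_b\ {\rm distinct}}\partial_{i_1}\cdots\partial_{i_b}\big(F\,v(i_1,\dots,i_b)\big).
\]
The Leibniz rule reads $\partial_iX=X\partial_i+A_i\otimes\theta_i$ as operators on $\sH$. Also, $\partial_i$ kills constants and commutes with $\theta_j$ for $j\ne i$. Hence differentiating a power $X^s$, $s\le L$, produces at most $L^L$ terms. In each of them, $b$ of the factors $X$ have been replaced by $A_{i_1}\otimes\theta_{i_1},\dots,A_{i_b}\otimes\theta_{i_b}$, in some order.

To remove the restriction to distinct indices, write its indicator as
\[
\prod_{j<j'}\big(1-\E[\zeta^{jj'}_{i_j}\zeta^{jj'}_{i_{j'}}]\big),
\]
where the $\zeta^{jj'}_i$ are auxiliary independent random signs, and expand the product.

We conclude that, up to a final projection, $T^{J'}$ is a linear combination of products of operators, with coefficients of absolute sum at most $e^{CL^2}$. Each product contains at most $L$ factors $X$. For each position $j\in J'$ it also contains exactly one factor
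\[
D_j=\sum_i\pm\,A_i\otimes\theta_i\otimes e_i^*,
\]
in which $e_i^*$ contracts position $j$. The factors $X$ act on polynomials of degree at most $L$, so they have norm at most $K$ by (\ref{eq:K}). Furthermore, $\|D_j\|^2=\|D_jD_j^*\|=\sigma^2\le1$.

{\em Step 4: the first contraction outside $J$.} Fix one of these products. The set $J'\setminus J$ is not empty, because $|J|=|J'|$ and $J\neq J'$. Let $j$ be the first of its positions to be contracted. The earlier factors touch no position outside $J$, so together they define an operator $V$ on $\sE$ with $\|V\|\le K^L$.

Position $j$ is not a jump of $\br$. Let $x$ list the indices at the positions outside $J$ that precede $j$, and put $c_{xi}=\|(y_J)_{xi}\|_2$. Lemma~\ref{lem:stop} provides contractions $B_{xi}$ with
\[
(y^{\br}_J)_{xi}=\sqrt R\,c_{xi}\,\omega_x^{1/2}B_{xi}.
\]
The matrix $V\omega_x^{1/2}$ does not depend on $i$, and its Hilbert--Schmidt norm is at most $K^L$. So (\ref{eq:nu}) gives
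\[
\|D_jVy^{\br}_J\|^2=R\sum_x\Big\|\sum_i\pm(A_i\otimes\theta_i)\,V\omega_x^{1/2}\,c_{xi}B_{xi}\Big\|_2^2\le R\,\nu^2K^{2L}\sum_{x,i}c_{xi}^2 .
\]
The last sum equals $\|y_J\|^2$. The remaining factors of the product contribute at most $K^L$. Summing over the products proves (\ref{eq:kill}), and with it the lemma.
\end{proof}

\subsection{Remarks on earlier approaches}

Iterating the non-commutative Khintchine inequality also bounds a matrix polynomial by its flattenings \cite{HP,BLNvH}. The loss is $(\ln d)^{L/2}$, so taking $L$-th roots brings back Rudelson's logarithm. In our notation this corresponds to the trivial bound $\binom mb$ in (\ref{eq:goal}). Lemma~\ref{lem:blocks} replaces the exponent $b$ by $k$, which makes it closer to Haagerup's inequality for free groups \cite{Haagerup}. Step 2 was suggested by the count of connected sets with small boundary in a graph \cite{FV}. The jumps of $\br$ play the role of the boundary of $J$, and (\ref{eq:orth}) says that the boundary determines the set.

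The free model can miss an outlier even when it describes the rest of the spectrum correctly. Define $B_i:\C^m\to\C^m\otimes\C^m$ by
\[
B_iv=\frac{e_i\otimes v+v\otimes e_i}{\sqrt{2m+2}},\qquad1\le i\le m,
\]
and let $Z$ be the Hermitian dilation of the Rademacher sum $B=\sum_i\eps_iB_i$. Then $d=m+m^2$, $\sigma=1$ and $\nu^2=2/(m+1)$, so Theorem~\ref{thm:main} applies. The free model has norm at most $\|\sum_iB_i^*B_i\|^{1/2}+\|\sum_iB_iB_i^*\|^{1/2}=1+o(1)$. However,
\[
B^*B=\frac{mI+\eps\eps^T}{m+1},
\]
so $Z$ has an eigenvalue near $\sqrt2$. Its eigenvector is a polynomial of degree two.

\section{Bounds for the norm}\label{sec:norm}

This section contains the proofs of (\ref{eq:lowdeg}), Theorem~\ref{thm:norm} and Corollary~\ref{cor:kappa}, for both kinds of random coefficients. We reveal the indices of a symmetric tensor one at a time and apply the chain rule for entropy. Brand\~ao and Harrow \cite{BH} use this device to prove quantum de Finetti theorems.

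\medskip
\begin{proof}[of (\ref{eq:lowdeg}) and Theorem~\ref{thm:norm}]
Applying $Z^p$ to constant polynomials gives $\E\,\tr Z^{2p}\le d\,\|Z\|_{(p)}^{2p}$, so the theorem follows from (\ref{eq:lowdeg}). Since $Z=\sD+\sD^*$, it suffices to prove that unit tensors $w$ and $u$ on levels $m$ and $m-1$ satisfy
\begin{equation}\label{eq:onestep}
|\langle u,\sD w\rangle|\le\sigma\sqrt{\ln d/\ln R}+\nu\sqrt{mR}.
\end{equation}
For a word $x$, put $\rho_x=w_xw_x^*$ and $p_x=\tr\,\rho_x$. Words with $p_x=0$ are omitted below. Let
\[
S_j\equiv-\sum_{|x|=j}\tr\big[\rho_x\ln(\rho_x/p_x)\big].
\]
Then $S_0\le\ln d$ and $S_m\ge0$, so some $j$ has $S_{j-1}-S_j\le(\ln d)/m$. From now on $x$ ranges over the words of length $j-1$. With $\omega_{xi}\equiv(p_{xi}/p_x)\rho_x$ we have
\[
\sum_{x,i}\tr[\rho_{xi}(\ln\rho_{xi}-\ln\omega_{xi})]=S_{j-1}-S_j .
\]
Lemma~\ref{lem:substate} thus provides contractions $B_{xi}$ such that
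\[
w_{xi}=\sqrt{Rp_{xi}/p_x}\;\rho_x^{1/2}B_{xi}+E_{xi},\qquad\sum_{x,i}\|E_{xi}\|_2^2\le\frac{\ln d}{m\ln R}.
\]
Because $w$ is symmetric, the index contracted in (\ref{eq:D}) may be placed at position $j$:
\[
\langle u,\sD w\rangle=\sqrt m\sum_{x,i}\tr(u_x^*A_iw_{xi}).
\]
We have $\sum_{x,i}\|A_iu_x\|_2^2\le\sigma^2$, so the terms $E_{xi}$ contribute at most $\sigma\sqrt{\ln d/\ln R}$. By (\ref{eq:nu}), the other terms contribute at most
\[
\sqrt{mR}\;\nu\sum_x\|u_x\|_2\,\sqrt{p_x}\le\nu\sqrt{mR}.
\]
This proves (\ref{eq:onestep}).
\end{proof}

\begin{proof}[of Corollary~\ref{cor:kappa}]
Take $A_0=0$. Every $\lambda$ satisfies $|\lambda|\le\|Z\|_{(\ell)}+\Delta_\ell(\lambda)$. By Theorem~\ref{thm:main}, it suffices to show that $\|Z\|_{(\ell)}\le2\sqrt{\sigma^2+\ell\kappa^2}$. This is the computation behind (\ref{eq:BKNPW}) in \cite{BKNPW}. In the Gaussian case, for a unit tensor $u$ on level $m-1$,
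\[
\|\sD^*u\|^2=\sum_i\|A_iu\|^2+(m-1)\sum_{i,j}\tr\big[(A_iu_j)^*A_ju_i\big]\le\sigma^2+(m-1)\kappa^2 .
\]
The Rademacher operator $\sD$ is a restriction of the Gaussian one, so the same bound holds for its norm.
\end{proof}

\section{Proofs of the two decompositions}\label{sec:dec}

\begin{proof}[of Lemma~\ref{lem:stop}]
We split $y$ in $m$ stages. Suppose that $z=y^{r_1\dots r_{j-1}}$ has been constructed, with $z=y$ when $j=1$. For each word $v$ of length $j$ with $y_v\ne0$, consider the matrix $z_vz_v^*/\|y_v\|_2^2$. Its trace is at most $1$, since $z_v$ is a product of projections applied to $y_v$. To each of its eigenvalues $\mu$, assign the least integer $r\ge r_{j-1}$ with $\mu\le R^{r+1}/D$. This integer is at most $k$. Let $P_v^r$ be the spectral projection for the eigenvalues that were assigned $r$, and define
\[
(y^{r_1\dots r_j})_v\equiv P_v^{r_j}z_v .
\]
If $y_v=0$, all the pieces vanish at $v$. Each stage preserves the sum of the pieces and the sum of their squared norms.

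A spectral projection commutes with the matrix that it comes from, so
\begin{equation}\label{eq:mono}
(y^{r_1\dots r_j})_v\,(y^{r_1\dots r_j})_v^*\preceq z_vz_v^*
\end{equation}
for words $v$ of length $j$. Summing over extensions gives (\ref{eq:mono}) for all shorter words as well.

We claim that $(y^{r_1\dots r_j})_v$ has rank at most $D/R^{r_j}$ when $|v|=j$. This is clear for $j=0$. If $r_j>r_{j-1}$, the retained eigenvalues exceed $R^{r_j}/D$ and sum to at most $1$. If $r_j=r_{j-1}$ and $v=xi$, the range is contained in that of $z_x$, and the claim follows by induction.

Now suppose that $r_j=r_{j-1}=r$. Let $\omega_x$ be $R^r/D$ times the projection onto the range of $z_x$. The claim gives $\tr\,\omega_x\le1$. The eigenvalues retained at $xi$ are at most $R^{r+1}/D$, so
\[
(y^{r_1\dots r_j})_{xi}\,(y^{r_1\dots r_j})_{xi}^*\preceq R\,\|y_{xi}\|_2^2\;\omega_x .
\]
By (\ref{eq:mono}), the later stages can only decrease the left-hand side.
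\end{proof}

\begin{proof}[of Lemma~\ref{lem:substate}]
By polar decomposition we may assume that $W=\rho^{1/2}$. As in \cite{NS}, we compare the eigenvalues of the two matrices pair by pair. Write $\rho=\sum_ar_au_au_a^*$ and $\omega=\sum_bs_bv_bv_b^*$ with all $r_a,s_b>0$. Set
\[
t_{ab}=r_a/s_b,\qquad\pi_{ab}=r_a|\langle v_b,u_a\rangle|^2 .
\]
Let $\xi$ be a Cauchy variable with $\E e^{{\rm i}\xi x}=e^{-|x|/2}$, and define the contraction
\[
B\equiv\E\big[(R\omega)^{-{\rm i}\xi}\rho^{{\rm i}\xi}\big],
\]
where the powers are taken on the ranges. A direct calculation gives
\[
\langle v_b,\sqrt R\,\omega^{1/2}Bu_a\rangle=\sqrt{r_a}\,\langle v_b,u_a\rangle\min\{1,R/t_{ab}\},
\]
and therefore
\[
\|W-\sqrt R\,\omega^{1/2}B\|_2^2=\sum_{a,b}\pi_{ab}(1-R/t_{ab})_+^2 .
\]
Since $\sum_{a,b}\pi_{ab}/t_{ab}\le\tr\,\omega=\sum_{a,b}\pi_{ab}$, we also have
\[
\tr[\rho(\ln\rho-\ln\omega)]=\sum_{a,b}\pi_{ab}\ln t_{ab}\ge\sum_{a,b}\pi_{ab}\Big(\ln t_{ab}-1+\frac1{t_{ab}}\Big).
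\]
It remains to check that $(1-R/t)_+^2\ln R\le\ln t-1+1/t$ for $t>0$. The right-hand side is non-negative, which settles the case $t\le R$. For $t=Rs$ with $s>1$, the left-hand side is at most $(1-1/s)\ln R$. The right-hand side exceeds this quantity by
\[
\ln s-1+\frac{\ln R+1/R}{s}\ge\ln s-1+\frac1s\ge0 .
\]
\end{proof}

\end{document}
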